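# On the Limits of Minimum Complexity Regression with Arbitrarily Assigned Codelengths

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chi and Geman showed that, given a fourth moment and a tail condition on the codelengths, minimum complexity regression converges in measure however the lengths are assigned to a countable dense set of functions. We determine how far such guarantees extend, for nonatomic designs. Their tail condition is necessary, and a second moment is the exact moment requirement. If the noise is independent of the design, a moment of order $1\le p<2$ suffices if and only if the number of codewords of length at most $t$ is $O(t^{2-2/p})$. For $p>2$, truncated squared error converges in probability at the resolvability rate if and only if that number is $O(t^{p/2})$. For each independent noise law of finite variance, and lengths obeying Kraft's inequality, we also bound the worst-case overfitting from above and below by one explicit quantity, up to constant rescalings and an additive remainder. Under the hypotheses of Chi and Geman, convergence can be logarithmically slow even when the true regression has the shortest codeword.**

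***Index Terms*—Consistency, heavy tails, index of resolvability, lower bounds, minimum complexity estimation.**

## I. Introduction

Least squares over a dense set of functions needs a penalty, and codelength is a natural one [1], [2]. Chi and Geman [3] observed that the resulting consistency theorems use the list of codelengths but not the way the lengths are matched to functions. They proved a theorem of this kind for unbounded regression, and showed that it does not extend to convergence in $L^2$. They left open the relation of complexity measures to rates.

How much, then, does the list of lengths guarantee by itself? A badly assigned code can spend its short codewords on locating the largest noise values. It can use the squared error saved at those points to pay for being wrong elsewhere. We construct such codes and prove upper bounds showing that little worse can happen.

The resulting thresholds change abruptly. For independent noise with a variance, consistency tolerates any subexponential growth in the number of codewords. Without a variance, even linear growth is too fast. Rates are more demanding: with the four moments assumed in [3], the resolvability rate is guaranteed only if the $k$th codeword has length at least of order $\sqrt k$.

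Section II fixes notation and reviews earlier work. Section III states the results, and the Appendix proves them.

All our lower bounds concern penalized least squares under an unfavorable assignment. They do not limit well-chosen codes or robust estimators.

## II. Guarantees That Ignore the Assignment

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $X$ has a nonatomic law $P_X$ on $[0,1]$ and $E|Y|<\infty$. Assume that $h(x)=E(Y\mid X=x)$ lies in $L^2=L^2(P_X)$, whose norm we write $\|\cdot\|$. The noise $\xi=Y-h(X)$ is called *independent* if it is independent of $X$.

Fix any countable dense set $\Gamma\subset L^2$ and any lengths $0<\ell_1\le\ell_2\le\cdots\to\infty$. Put
$$N(t)=\#\{k:\ell_k\le t\}.$$
An *assignment* $L$ lists $\Gamma$ in some order and gives its $k$th member length $\ell_k$. The estimator $\hat h_n$ is any minimizer over $\Gamma$ of
$$L(f)+\sum_{i=1}^n(Y_i-f(X_i))^2 .$$

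We measure error by
$$\rho(f,h)=\int\min\{(f-h)^2,1\}\,dP_X,$$
so that $\rho\to0$ means convergence in $P_X$-measure. An assignment is *consistent* if $\rho(\hat h_n,h)\to0$ almost surely. It *fails* if $\limsup_n\rho(\hat h_n,h)\ge1/2$ almost surely.

Chi and Geman [3, Proposition 1] proved that every assignment is consistent if $EY^4<\infty$ and
$$\sum_k e^{-\epsilon\ell_k}<\infty\qquad\text{for every }\epsilon>0. \tag{1}$$
Condition (1) is equivalent to $\log N(t)=o(t)$. When $Y$ and the candidate functions are uniformly bounded, and the lengths are a large enough multiple of those of a prefix code, Barron [2] bounded the risk by a multiple of the index of resolvability
$$R_n(h)=\min_{f\in\Gamma}\{\|f-h\|^2+L(f)/n\}.$$

Later work has relaxed the assumptions on the noise in related problems. Baraud [4] proved oracle inequalities under finitely many moments, for polynomially large collections of linear models on a fixed design. The sufficiency half of our Proposition 4 is in that spirit. Birgé and Massart [5] found minimal penalties for Gaussian noise.

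For unpenalized least squares, van de Geer and Wegkamp [6] gave necessary and sufficient conditions for consistency under a second moment. Han and Wellner [7] treated uniformly bounded classes with entropy exponent $\beta\in(0,2)$ and independent noise in the Lorentz space $L_{p,1}$. They obtained the $L^2$ rate $n^{-1/(2+\beta)}\vee n^{-1/2+1/(2p)}$ and showed that the entropy condition alone allows nothing better. Their use of short intervals to capture an extreme observation is the closest precedent for our constructions. They also showed that dependence between noise and design can make convergence arbitrarily slow. Kuchibhotla and Patra [8] give upper bounds for bounded classes under heteroscedastic noise.

Here the functions are not uniformly bounded and obey no entropy condition. Only the lengths restrain the estimator.

## III. What Do the Codelengths Alone Guarantee?

We first settle the hypotheses of the Chi–Geman theorem for general joint laws.

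*Proposition 1:*

a) If (1) holds and $EY^2<\infty$, every assignment is consistent.

b) If (1) does not hold, there is a bounded $Y$, independent of $X$, for which some assignment fails.

c) Let $\Phi:[0,\infty)\to[0,\infty)$ satisfy $\Phi(y)=o(y^2)$ as $y\to\infty$. Whatever the lengths, there is a $Y$ with $h=0$ and $E\Phi(|Y|)<\infty$ for which some assignment fails.

In c), the large responses occur at places known in advance. With independent noise the code has to search for them, and sufficiently long codewords prevent this.

*Proposition 2:* Let the noise be independent.

a) Let $1\le p<2$. Every assignment is consistent, for every $h$ and every noise law with $E|\xi|^p<\infty$, if and only if
$$N(t)=O(t^{2-2/p}).$$

b) Suppose that one of the following holds:

- for some $s<1$ and $A$, we have $N(\lambda t)\le A\lambda^sN(t)$ whenever $\lambda\ge1$ and $t\ge\ell_1$;
- (1) holds and $\liminf_{t\to\infty}N(t)/t>0$.

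For a given noise law, consider
$$\sum_{n\ge\ell_1}P\left(|\xi|>\frac{n}{\sqrt{\min\{N(n),n\}}}\right). \tag{2}$$
If (2) converges, every assignment is consistent for every $h$. If it diverges, then for every $h$ some assignment fails.

In particular, no list of lengths is safe for all integrable noise. For $\ell_k=k^a$, the exact condition on the noise is $E\xi^2<\infty$ when $0<a\le1$, and $E|\xi|^{2a/(2a-1)}<\infty$ when $a>1$.

We turn to rates. Let
$$Q(v)=\inf\{y\ge0:P(|\xi|>y)\le v\},\qquad \ell(x)=\ell_{\lfloor x\rfloor}.$$
Define the *index of overfitting*
$$\Omega_n(\lambda)=\max_{S\subset\{1,\dots,n\}}\Bigg[\sum_{j\in S}Q(j/n)^2-\lambda\,\ell\Bigg(\prod_{j\in S}\frac{4n}{j}\Bigg)\Bigg]_+ . \tag{3}$$
The $j$th largest noise magnitude is about $Q(j/n)$, and locating a value that large takes about $n/j$ guesses. Thus (3) compares the squared error saved with the length of the codeword that saves it.

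*Proposition 3:* Let the noise be independent, with variance $\sigma^2<\infty$.

a) Suppose $\sum_ke^{-\ell_k}\le1$. Let $0<\delta<1$ and $m=\lceil4n/\delta\rceil$. For every assignment and every $h$, with probability at least $1-\delta$,
$$\rho(\hat h_n,h)\le\frac C\delta\left(R_n(h)+\frac{\Omega_m(c)+\min\{\ell_{4m},Q(1/m)^2\}+\sigma^2+1}{n}\right), \tag{4}$$
where $c,C>0$ are absolute constants.

b) For every $h\in\Gamma$ and every $n$, there is an assignment with $L(h)=\ell_1$, and hence $R_n(h)=\ell_1/n$, such that
$$P\left(\rho(\hat h_n,h)\ge\frac1{1320}\min\left\{1,\frac{\Omega_n(440)}n\right\}\right)\ge\frac1{250}. \tag{5}$$
If $\Omega_n(440)\to\infty$ along a sequence of sample sizes, a single such assignment satisfies (5) along a subsequence.

Under (1), the Kraft inequality in a) can be arranged by adding a constant to the lengths, which leaves the estimator unchanged.

For example, let $P(|\xi|>y)\asymp y^{-\alpha}$ for large $y$, with $\alpha>2$. For $\log(4n)\le u\le n$, the largest value of $\sum_SQ(j/n)^2$ subject to $\sum_S\log(4n/j)\le u$ has order
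$$n^{2/\alpha}\big(u/\log(en/u)\big)^{1-2/\alpha}.$$
An initial segment attains this order, because $v^{-2/\alpha}/\log(4/v)$ is decreasing up to a constant factor. Balancing against $\ell(e^u)$ gives the following, for each fixed $\lambda>0$.

| Order of $\ell_k$ | Order of $\Omega_n(\lambda)/n$ |
|---|---|
| $\log k\,\log\log k$ | $(\log n\,\log\log n)^{-(\alpha-2)/2}$ |
| $(\log k)^a,\ a>1$ | $\big(n^{a-1}(\log n)^a\big)^{-(\alpha-2)/(\alpha(a-1)+2)}$ |

In both rows the remainder in (4) is negligible. These are therefore the exact worst-case rates when $h$ has the shortest codeword, logarithms included. For $\alpha>4$, both rows satisfy the hypotheses of [3].

Finally, we identify the lengths for which overfitting costs only a constant factor.

*Proposition 4:* Let $p>2$. We have $\rho(\hat h_n,h)=O_P(R_n(h))$ for every assignment, every $h$, and every independent noise with $E|\xi|^p<\infty$, if and only if
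$$N(t)=O(t^{p/2}).$$

We have not found the test for an individual noise law when $N$ satisfies neither condition in Proposition 2b, nor the general rate when the remainder dominates (4).

## Appendix

For $f\in L^2$, write $u_f=f-h$ and
$$D_n(f)=\sum_{i\le n}u_f(X_i)^2,\qquad G_n(f)=2\sum_{i\le n}\xi_iu_f(X_i)-D_n(f).$$
Since $G_n(f)=\sum\xi_i^2-\sum(Y_i-f(X_i))^2$, the estimator maximizes $G_n-L$. We will use the condition
$$E|\xi u_f(X)|<\infty\qquad\text{for all }f\in\Gamma. \tag{6}$$
It holds if $EY^2<\infty$ or if the noise is independent. Under (6), the strong law and the identity $G_n(h)=0$ give, almost surely for each $f\in\Gamma$,
$$G_n(f)/n\to-\|u_f\|^2,\qquad \sup_nG_n(f)<\infty. \tag{7}$$

The counterexamples come first. We describe them for uniform $X$. In general, compose the constructed perturbations with the distribution function of $X$.

*Lemma 1:* Assume (6). Let $g_k\in L^2$ satisfy $|g_k-h|\ge1$, and let $T_k$ be positive integers. Suppose that almost surely, for infinitely many $n$, some $k$ satisfies
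$$n\le T_k\quad\text{and}\quad G_n(g_k)-\ell_{2k}\ge n. \tag{8}$$
Then some assignment fails.

*Proof:* If $f\to g$ in $L^2$, then $G_n(f)\to G_n(g)$ in probability. Hence there are distinct $f_k\in\Gamma$ with $\rho(f_k,h)>1/2$ and
$$P\Big(\max_{n\le T_k}|G_n(f_k)-G_n(g_k)|>1\Big)\le2^{-k}.$$

Infinitely many members of $\Gamma$ remain; call them $e_1,e_2,\dots$. By (7), we can choose increasing indices $k_j\ge2j$ with $P(\sup_nG_n(e_j)>\ell_{k_j})\le2^{-j}$. Put $e_j$ in position $k_j$, and put $f_1,f_2,\dots$ in the other positions, in order. Then $L(f_k)\le\ell_{2k}$.

By Borel–Cantelli and (7), $\sup_{n,j}\{G_n(e_j)-L(e_j)\}$ is almost surely finite. The indices $k$ in (8) tend to infinity with $n$, so $G_n(f_k)-L(f_k)\ge n-1$ for all large $n$ at which (8) holds. At those times $\hat h_n$ is one of $f_1,f_2,\dots$. □

*Proof of Proposition 1b:* If (1) is false, there is $b>0$ such that $N(n)\ge4M_n$ for infinitely many $n$, where $M_n=\lceil e^{bn}\rceil$. By Cramér's theorem, there is $\tau>0$ such that, for large $n$, a sum of $n$ fair signs exceeds $\tau n$ with probability at least $e^{-bn/2}$.

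Let $Y=\pm2/\tau$, with a fair sign independent of $X$. Let $g_k$ be the $k$th Rademacher function. The variables $\operatorname{sign}(Y_i)g_k(X_i)$ are independent fair signs, jointly in $i$ and $k$. Outside an event of probability at most $\exp(-e^{bn/2})$, some $k\in(M_n,2M_n]$ therefore has $G_n(g_k)\ge3n$.

When $N(n)\ge4M_n$, we also have $\ell_{2k}\le n$. Apply Borel–Cantelli and Lemma 1, with $T_k=1+\lceil b^{-1}\log k\rceil$. □

*Proof of Proposition 1c:* Write $\Gamma=\{\gamma_1,\gamma_2,\dots\}$ and $B_j=(2^{-j},2^{-j}+1/n_j]$. Starting from $n_0=1$, choose integers $n_j$ so large that
$$n_j\ge\max\{2^jn_{j-1},\ell_{2j}\},\qquad \Phi(3\sqrt{n_j})\le2^{-j}n_j,\qquad \max_{i\le j}\|\gamma_i1_{B_j}\|\le2^{-j}.$$
The $B_j$ are disjoint. Let $Y=\pm3\sqrt{n_j}$ on $\{X\in B_j\}$, with an independent fair sign, and let $Y=0$ elsewhere. Then $Y$ is integrable, $h=0$, and $E\Phi(|Y|)<\infty$. By Cauchy–Schwarz, $E|Y\gamma_i(X)|\le3\sum_j\|\gamma_i1_{B_j}\|<\infty$, which is (6).

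Let $g_j=3\sqrt{n_j}$ on $B_j$ and $g_j=1$ elsewhere, and let $T_j=n_j$. Consider the event that exactly one $i\in(n_{j-1},n_j]$ has $X_i\in B_j$, and that this $Y_i$ is positive. These events are independent, with probabilities at least $1/(4e)$. The probability that some $i\le n_{j-1}$ has $X_i\in B_j$ is at most $2^{-j}$. So almost surely, for infinitely many $j$,
$$G_{n_j}(g_j)\ge8n_j+2\sum_{i\le n_j}Y_i-6\sqrt{n_j}=(8-o(1))n_j .$$
Lemma 1 applies. □

Write $N_*(n)=\min\{N(n),n\}$.

*Lemma 2:* Let the noise be independent, and suppose that
$$\sum_{n\ge\ell_1}P\big(|\xi|>Kn/\sqrt{N_*(n)}\big)=\infty\qquad\text{for every }K>0.$$
Then, for every $h$, some assignment fails.

*Proof:* The code may be unable to afford isolating an extreme observation. It can still name an interval containing it, and spread a correction of unit norm over that interval.

Put $\kappa=4E|\xi|+5$ and $K=3\kappa+5$. The series diverges for at least one of the two tails of $\xi$. We treat the positive tail; for the other, reverse the sign of the perturbations.

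For each dyadic interval $I$ of length $2^{-d}$, $d\ge0$, let
$$g_I=h+1+2^{d/2}1_I .$$
List these functions by increasing $d$, so that those of level $d$ have indices $k<2^{d+1}$. For large $n$, define $d(n)$ by
$$2^{d(n)+2}\le N_*(n)<2^{d(n)+3}.$$
The functions of level $d(n)$ have $\ell_{2k}\le n$. Since $d(n)\to\infty$, each level is used at finitely many times, and we choose $T_k$ to exceed those times.

For fixed $x$, the averages of $|g_I(x)-h(x)|$ and $(g_I(x)-h(x))^2$ over one level are at most $2$ and $4$. The average of $|G_{n-1}(g_I)|$ over level $d(n)$ is therefore at most $\sum_{i<n}(4|\xi_i|+4)$. Almost surely, this is at most $\kappa n$ for large $n$.

Let $I_n$ be the interval of level $d(n)$ containing $X_n$, and let
$$E_n=\big\{G_{n-1}(g_{I_n})\ge-2\kappa n,\ \ \xi_n>Kn/\sqrt{N_*(n)}\big\}.$$
Given the first $n-1$ observations, $I_n$ is uniform on its level and independent of $\xi_n$. By Markov's inequality, the conditional probability of $E_n$ is eventually at least $\frac12P(\xi>Kn/\sqrt{N_*(n)})$. Lévy's conditional Borel–Cantelli lemma shows that infinitely many $E_n$ occur.

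On $E_n$, observation $n$ contributes to $G_n(g_{I_n})$ at least
$$2\xi_n2^{d(n)/2}-4\cdot2^{d(n)}\ge Kn/\sqrt2-n.$$
Hence $G_n(g_{I_n})-\ell_{2k}\ge(K/\sqrt2-2\kappa-2)n\ge n$. Apply Lemma 1. □

For both parts of Proposition 3, enlarge the probability space so that $|\xi_i|=Q(U_i)$, where $U_i$ is uniform on $(0,1)$ and the pairs $(\xi_i,U_i)$ are i.i.d. and independent of the design.

*Proof of Proposition 3b:* We build a finite family that fits many extreme observations at once, although each member is wrong on half of $[0,1]$. We then give this family short codewords.

We may assume $\Omega_n(440)>0$. Let $S$ attain (3), and put $q_j=Q(j/n)^2$ and $V=\sum_{j\in S}q_j$. Then $S$ is nonempty and
$$V\ge\Omega_n(440),\qquad \ell\Big(\prod_{j\in S}4n/j\Big)\le V/440. \tag{9}$$

*The family.* Divide $[0,1]$ into $n$ equal cells. For $j\in S$, let $d(j)=\lfloor\log_2j\rfloor$, and give $j$ a list of $\lfloor n/j\rfloor$ cells. Lists with the same $d(j)$ can be made disjoint, since their total size is at most $n$.

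For $2^d\le n$, say that observation $i$ has *type* $d$ if
$$2^{d-1}/n<U_i\le2^d/n\quad\text{and}\quad\epsilon_d\xi_i\ge0.$$
Here the sign $\epsilon_d$ is chosen so that this event has probability $\pi_d\ge2^{d-2}/n$. Distinct types are disjoint, and type $d(j)$ implies $\epsilon_{d(j)}\xi_i\ge\sqrt{q_j}$.

Select at most one cell from each list, with all selected cells distinct. Let $v$ equal $\epsilon_{d(j)}\sqrt{q_j}$ on the cell selected for $j$, and zero elsewhere. Let $\chi$ be $1$ on the left half of every cell and $-1$ on the right half. Our family consists of all the functions
$$g=h+v+a\chi,\qquad a^2=\min\{1,V/(440n)\}.$$
On at least half of each cell, $|v+a\chi|\ge a$. Thus $\rho(g,h)\ge a^2/2$. The size $M$ of the family is at most $\prod_S(2n/j)$, so (9) gives $\ell_{2M}\le V/440$.

*Its fit.* Call a cell on list $j$ *good* if it contains exactly one design point, and that observation has type $d(j)$. Let $Z_j$ count the good cells on list $j$, and let $z=\lfloor n/j\rfloor\pi_{d(j)}\ge1/16$. Then
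$$EZ_j=z(1-1/n)^{n-1}\ge z/e,\qquad EZ_j(Z_j-1)\le z^2.$$
By the second moment inequality,
$$P(Z_j>0)\ge\frac{z}{e+e^2z}\ge\frac1{55}.$$
So $T=\sum_Sq_j1_{\{Z_j>0\}}$ satisfies $0\le T\le V$ and $ET\ge V/55$. It follows that $P(T\ge V/110)\ge1/110$.

Select the first good cell on each list that has one. These cells are distinct, and the resulting $v$ satisfies $G_n(h+v)\ge T$. Moreover,
$$G_n(h+v+a\chi)=G_n(h+v)-na^2+2a\sum_i(\xi_i-v(X_i))\chi(X_i).$$
Condition on all $(\xi_i,U_i)$ and on the cells containing the $X_i$. This determines $v$ and $T$, while the $\chi(X_i)$ remain independent fair signs. The last sum is then nonnegative with probability at least $1/2$. Consequently,
$$P\Big(\max_gG_n(g)\ge3V/440\Big)\ge1/220. \tag{10}$$

*The assignment.* Let $\eta=10^{-4}$. Suppose that the first $k_0$ positions have been filled by a set $\Gamma_0$ for which
$$\ell_{k_0+M}\le V/440,\qquad P\Big(\max_{f\in\Gamma_0}G_n(f)>V/440\Big)\le\eta. \tag{11}$$
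This holds for $k_0=1$ and $\Gamma_0=\{h\}$.

Fill the next $M$ positions with distinct unused members $f_g$ of $\Gamma$ approximating the functions $g$. Choose them so that $\rho(f_g,h)>a^2/3$ and, with probability at least $1-\eta$,
$$\max_g|G_n(f_g)-G_n(g)|<V/440.$$
Next choose $B$ with $P(\sum_{i\le n}\xi_i^2>B)\le\eta$. Continue with unused functions satisfying $\rho(f,h)>1/2$ until all remaining lengths exceed $B$. Complete the assignment in any way.

With probability at least $1/220-3\eta>1/250$, some $f_g$ has $G_n-L>V/440$, while no member of $\Gamma_0$ or of the final completion does. For the completion we have used $G_n\le\sum\xi_i^2$. On this event $\rho(\hat h_n,h)>a^2/3$, which proves (5).

For the last assertion, repeat the construction instead of completing it. After each stage, append the first unused member of a fixed enumeration of $\Gamma$. Then choose the next $n$ from the given sequence so large that (11) holds. This is possible by (7), because $V\to\infty$ and $\ell_{k_0+M}\le\max\{\ell_{2k_0},\ell_{2M}\}$. □

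The upper bounds all rest on controlling
$$A_n=\sup_{f\in\Gamma}\Big\{2\sum_{i\le n}\xi_iu_f(X_i)-\tfrac12D_n(f)-\tfrac12L(f)\Big\}.$$
We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $y$ with probability at most $1/y$.

*Lemma 3:* Suppose $K_0=\sum_ke^{-\ell_k}<\infty$. There is a random variable $\Lambda$, with $P(\Lambda>x)\le K_0e^{-x}$, such that for all $n$ and $f\in\Gamma$,
$$n\rho(\hat h_n,h)\le2\Lambda+4A_n+4\{L(f)-G_n(f)\}. \tag{12}$$
In particular, (6) and $\limsup_nA_n/n\le0$ almost surely imply consistency.

*Proof:* If $0\le W\le1$, then $Ee^{-W}\le e^{-EW/2}$. Apply this to $W=\min\{u_f(X)^2,1\}$. It shows that $\exp\{n\rho(f,h)/2-D_n(f)\}$ is a supermartingale. Ville's inequality and a union bound give the stated tail for
$$\Lambda=\sup_{n,f}\{n\rho(f,h)/2-D_n(f)-L(f)\}.$$

By the definitions of $\hat h_n$ and $A_n$,
$$G_n(f)-L(f)\le G_n(\hat h_n)-L(\hat h_n)\le A_n-\tfrac12\{D_n(\hat h_n)+L(\hat h_n)\}.$$
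Combining this with the definition of $\Lambda$ proves (12). The last assertion follows from (7) and the density of $\Gamma$. □

For independent noise of variance $\sigma^2$, we will also need
$$E|G_n(f)|\le n\|u_f\|^2+2\sigma\sqrt n\,\|u_f\|\le2n\|u_f\|^2+\sigma^2. \tag{13}$$

*Proof of Proposition 1a:* Fix $b>0$ and write $\xi=\eta+\zeta$, where
$$\eta=\xi1_{\{|\xi|\le b\}}-E(\xi1_{\{|\xi|\le b\}}\mid X).$$
Then $E\zeta^2\le E\xi^21_{\{|\xi|>b\}}$, and Hoeffding's lemma gives $E(e^{y\eta}\mid X)\le e^{y^2b^2/2}$. Hence, with $\theta=1/(8b^2)$,
$$\exp\Big\{\theta\Big(2\sum_{i\le n}\eta_iu_f(X_i)-\tfrac14D_n(f)\Big)\Big\}$$
is a supermartingale. By Ville's inequality and (1),
$$\sup_{n,f}\Big\{2\sum_{i\le n}\eta_iu_f(X_i)-\tfrac14D_n(f)-\tfrac12L(f)\Big\}<\infty\quad\text{a.s.}$$
Since $2\zeta u-u^2/4\le4\zeta^2$, we obtain $\limsup A_n/n\le4E\zeta^2$. Let $b\to\infty$ and apply Lemma 3. □

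The next lemma uses the truncation from Feller's form of the Marcinkiewicz–Zygmund strong law [9]. It also uses the Dubins–Savage inequality [10]: if $W_n$ is a square-integrable martingale starting at zero, with predictable quadratic variation $\langle W\rangle_n$, then
$$P(W_n\ge a+b\langle W\rangle_n\text{ for some }n)\le(1+ab)^{-1},\qquad a,b>0.$$

*Lemma 4:* Let the noise be independent. Let $M\ge\max\{N,1\}$ be nondecreasing on $[1,\infty)$, with $M(\lambda t)\le A\lambda^sM(t)$ for $\lambda,t\ge1$, where $s<1$. Put $b(t)=t/\sqrt{M(t)}$. If $\sum_nP(|\xi|>Kb(n))<\infty$ for some $K>0$, then every assignment is consistent.

*Proof:* The growth condition gives
$$b(\lambda t)\ge A^{-1/2}\lambda^{1-s/2}b(t). \tag{14}$$
So $c_j=K\sqrt A\,b(2^j)$ tends to infinity, and
$$\sum_j2^jP(|\xi|>c_j)<\infty. \tag{15}$$

Let $V_j=E\xi^21_{\{|\xi|\le c_j\}}$, and let $J$ be the least $j\ge0$ with $|\xi|\le c_j$. By (14), $\sum_{j\ge J}2^j/c_j^2\le C2^J/c_J^2$. Here and below, $C$ does not depend on $j$. Thus (15) implies
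$$\sum_jV_j2^j/c_j^2\le CE2^J<\infty.$$
Also,
$$\sum_k\frac1{\ell_k+2^j}=\int_0^\infty\frac{N(y)\,dy}{(y+2^j)^2}\le\frac{CM(2^j)}{2^j}\le\frac{C'2^j}{c_j^2}.$$
Together these give
$$\sum_{j,k}\frac{V_j}{\ell_k+2^j}<\infty. \tag{16}$$

For a given $j$, let $\mu_j=E\xi1_{\{|\xi|\le c_j\}}$ and $\eta_i=\xi_i1_{\{|\xi_i|\le c_j\}}-\mu_j$. Note that $\mu_j\to0$. Given the design, $\sum_{i\le n}\eta_iu_f(X_i)$ is a martingale with predictable variation at most $V_jD_n(f)$. By the Dubins–Savage inequality,
$$P\Big(2\sum_{i\le n}\eta_iu_f(X_i)-\tfrac14D_n(f)\ge z\text{ for some }n\Big)\le16V_j/z.$$

Take $z=L(f)/2+\epsilon2^j$. By (16), these probabilities are summable over $f$ and $j$. By (15), almost surely for large $j$, we have $\xi_i=\eta_i+\mu_j$ for all $i\le2^j$. Since $2\mu_ju-u^2/4\le4\mu_j^2$, almost surely for large $j$,
$$A_n\le\epsilon2^j+4n\mu_j^2,\qquad2^{j-1}<n\le2^j.$$
Let $\epsilon\to0$ and apply Lemma 3. □

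*Proof of Proposition 2:* a) Put $s=2-2/p$. If $N(t)=O(t^s)$, apply Lemma 4 with $M(t)=Ct^s$. Then $b(n)$ is a multiple of $n^{1/p}$, and the required series converges when $E|\xi|^p<\infty$.

Otherwise, since $s<1$, there are integers $n_1\ge2$ and $n_{j+1}>2n_j$ with $N_*(n_j)\ge4^jn_j^s$. Let $\xi$ be symmetric, with mass $1/n_j$ at magnitude $y_j=j2^{-j}n_j^{1/p}$ and the remaining mass at zero. Then $E|\xi|^p=\sum_j(j2^{-j})^p<\infty$.

If $j>2K$ and $n_j\le n\le2n_j$, then $Kn/\sqrt{N_*(n)}<y_j$. Each such block contributes at least $1$ to the series in Lemma 2, so some assignment fails.

b) In the first case, $N_*(n)=N(n)$ for large $n$, and $M=\max\{N,1\}$ satisfies the growth condition of Lemma 4 after enlarging $A$. This proves sufficiency. By (14), for each $K$ there is an integer $\lambda$ such that $b(n')\ge Kb(n)$ whenever $n'\ge\lambda n$. Hence
$$\sum_nP(|\xi|>b(n))\le\lambda+\lambda\sum_nP(|\xi|>Kb(n)).$$
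Divergence of (2) therefore implies the hypothesis of Lemma 2.

In the second case, $N_*(n)\asymp n$. For each $K$, the series in Lemma 2 converges exactly when $E\xi^2<\infty$. Apply Proposition 1a or Lemma 2 accordingly. □

*Proof of Proposition 3a:* For each range of lengths, we split the noise in two. The first part consists of the values most profitable to locate, and we allow the code to fit it perfectly. The second part is sub-Gaussian, with a constant small enough for a union bound.

Let $c\in(0,1)$ be an absolute constant, fixed below. For $1\le j\le m$, put $q_j=Q(j/m)^2$ and $w_j=\log(4m/j)>1$. Let
$$t=\Omega_m(c)+q_1+\sigma^2+1,\qquad x=\log(12/\delta).$$

Fix an integer $r\ge1$ for which $k_r=N(rt/c)\ge1$. By (3),
$$\sum_{j\in S}w_j\le\log k_r\quad\Longrightarrow\quad\sum_{j\in S}q_j\le(r+1)t. \tag{17}$$
Order the indices by decreasing $q_j/w_j$. Let $S_r$ be the shortest initial segment whose total $w$ exceeds $\log k_r$, and let $\theta$ be the ratio of its last member. If there is no such segment, take all indices and set $\theta=0$. Since every $q_j\le t$, (17) yields
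$$\sum_{j\in S_r}q_j\le3rt,\qquad\theta\log k_r\le3rt,\qquad\theta\le t,\qquad q_j\le\theta w_j\ \ (j\notin S_r). \tag{18}$$

The variable $J=\lfloor mU\rfloor$ is uniform on $\{0,\dots,m-1\}$, and $\xi^2\le q_J$ when $J\ge1$. Write $\xi=\xi^0+\xi'+\xi''$, according as $J=0$, $J\in S_r$, or neither. Except on an event of probability at most $n/m\le\delta/4$, which does not depend on $r$, all of $\xi^0_1,\dots,\xi_n^0$ vanish.

Since $e^y\le1+2y$ on $[0,1]$, (18) gives $E\exp((\xi')^2/t)\le e^{6r/m}$. Therefore
$$P\Big(\sum_{i\le n}(\xi_i')^2>(7r+x)t\Big)\le e^{-r-x}. \tag{19}$$
The mean $\mu=E\xi''=-E\xi^0-E\xi'$ satisfies, by Cauchy–Schwarz,
$$n\mu^2\le n(2\sigma^2+6rt)/m\le8rt. \tag{20}$$

If $\theta=0$, then $\xi''=0$. Otherwise (18) gives
$$E\exp\frac{(\xi'')^2}{2\theta}\le1+\frac1m\sum_{j\le m}\sqrt{4m/j}\le5.$$
By the standard equivalences for sub-Gaussian variables [11, Sections 2.5–2.6], $\eta=\xi''-\mu$ then satisfies $Ee^{y\eta}\le e^{C_0\theta y^2}$ for all real $y$, with $C_0$ absolute. Thus, for each real $u$,
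$$E\exp\frac{2\eta u-u^2/4}{16C_0\theta}\le1.$$
Apply Markov's inequality and a union bound over the $k_r$ functions with $L(f)\le rt/c$. With probability at least $1-e^{-r-x}$, all of them satisfy
$$2\sum_{i\le n}\eta_iu_f(X_i)-\tfrac14D_n(f)\le16C_0\theta(\log k_r+r+x)\le16C_0(4r+x)t. \tag{21}$$
This also holds when $\theta=0$.

Now $2(\xi'+\mu)u-u^2/4\le8(\xi')^2+8\mu^2$. Combine (19)–(21) and sum the exceptional probabilities over $r$. With probability at least $1-\delta/4-2e^{-x}$, for every $r$ and every $f$ with $L(f)\le rt/c$,
$$2\sum_{i\le n}\xi_iu_f(X_i)-\tfrac12D_n(f)\le C_1(r+x)t,\qquad C_1=120+64C_0.$$

Fix $c=1/(2C_1)$. For each $f$, take $r=\lceil cL(f)/t\rceil$. Then $L(f)/2\ge C_1(r-1)t$, and so $A_n\le C_1(1+x)t$.

In (12), choose $f$ to attain $R_n(h)$. We have $P(\Lambda>x)\le e^{-x}$. By (13), with probability at least $1-\delta/2$,
$$|G_n(f)|\le(2/\delta)(2n\|u_f\|^2+\sigma^2).$$
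Altogether, $n\rho(\hat h_n,h)\le(C/\delta)(nR_n(h)+t)$ with probability at least $1-\delta$. Finally, taking $S=\{1\}$ in (3) shows that $q_1\le\Omega_m(c)+\ell_{4m}$. This gives (4). □

*Proof of Proposition 4:* Suppose $N(t)=O(t^{p/2})$, so that $\ell_k\ge c'k^{2/p}$ for some $c'>0$. Constants may now depend on $p$ and the lengths. Let $\sigma^2=E\xi^2$.

We use Rosenthal's inequality [12]: for independent centered variables $W_i$ and $q\ge2$,
$$E\Big|\sum W_i\Big|^q\le C_q\Big\{\sum E|W_i|^q+\Big(\sum EW_i^2\Big)^{q/2}\Big\}.$$
Let $\sum a_i^2\le1$ and $z^2\ge2\sigma^2$, with $z>0$. Discard the terms $a_i\xi_i$ that exceed $z$ in magnitude. The sum of the remaining terms has mean at most $\sigma^2/z\le z/2$ in magnitude. Rosenthal's inequality with $q=2p$ therefore gives the Fuk–Nagaev type bound
$$\begin{aligned}P\Big(\Big|\sum a_i\xi_i\Big|>z\Big)&\le C\sum_iE\min\{|a_i\xi/z|^{2p},1\}+C(\sigma/z)^{2p}\\&\le CE\psi(\xi^2/z^2)+C(\sigma/z)^{2p},\end{aligned} \tag{22}$$
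where $\psi(y)=\min\{y,y^p\}$.

Let $Z_f=D_n(f)^{-1/2}\sum_i\xi_iu_f(X_i)$, with $Z_f=0$ if $D_n(f)=0$. Then $A_n\le\sup_f\{2Z_f^2-L(f)/2\}$. Condition on the design and apply (22) with $z^2=(L(f)+x)/4$. For $x\ge8\sigma^2$ and all $n$,
$$P(A_n>x/2)\le C\sum_k\left\{E\psi\Big(\frac{4\xi^2}{\ell_k+x}\Big)+\frac{\sigma^{2p}}{(\ell_k+x)^p}\right\}. \tag{23}$$
The series converges at $x=0$. Indeed, $\sum_k\ell_k^{-p}<\infty$, and since $p>2$,
$$\sum_k\psi(4\xi^2/\ell_k)\le C\xi^2\sum_{k\le|\xi|^p}k^{-2/p}+C|\xi|^{2p}\sum_{k>|\xi|^p}k^{-2}\le C'|\xi|^p.$$
By dominated convergence, the right side of (23) tends to zero as $x\to\infty$. So the positive part of $A_n$ is $O_P(1)$. Now (12), (13), and $nR_n(h)\ge\ell_1$ give $\rho(\hat h_n,h)=O_P(R_n(h))$.

Conversely, suppose $\limsup N(t)/t^{p/2}=\infty$. Choose increasing $t_j\ge1$, tending to infinity, with
$$n_j=\lfloor N(t_j)/4\rfloor\ge4^jt_j^{p/2}.$$
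Let $\xi$ be symmetric, with $P(\xi^2=441t_j)=2/n_j$ and the remaining mass at zero. Then $E|\xi|^p<\infty$. Also $Q(1/n_j)^2\ge441t_j$ and $\ell_{4n_j}\le t_j$.

Taking $S=\{1\}$ in (3) gives $\Omega_{n_j}(440)\ge t_j\to\infty$. By Proposition 3b, for any $h\in\Gamma$ there is a single assignment for which $nR_n(h)=\ell_1$, while $n\rho(\hat h_n,h)$ is unbounded in probability. □

## References

[1] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1034–1054, 1991.

[2] A. R. Barron, "Complexity regularization with application to artificial neural networks," in *Nonparametric Functional Estimation and Related Topics*, G. Roussas, Ed. Kluwer, 1991.

[3] Z. Chi and S. Geman, "On the consistency of minimum complexity nonparametric estimation," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[4] Y. Baraud, "Model selection for regression on a fixed design," *Probab. Theory Related Fields*, vol. 117, pp. 467–493, 2000.

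[5] L. Birgé and P. Massart, "Minimal penalties for Gaussian model selection," *Probab. Theory Related Fields*, vol. 138, pp. 33–73, 2007.

[6] S. van de Geer and M. Wegkamp, "Consistency for the least squares estimator in nonparametric regression," *Ann. Statist.*, vol. 24, pp. 2513–2523, 1996.

[7] Q. Han and J. A. Wellner, "Convergence rates of least squares regression estimators with heavy-tailed errors," *Ann. Statist.*, vol. 47, 2019, arXiv:1706.02410.

[8] A. K. Kuchibhotla and R. K. Patra, "On least squares estimation under heteroscedastic and heavy-tailed errors," *Ann. Statist.*, vol. 50, 2022, arXiv:1909.02088.

[9] W. Feller, "A limit theorem for random variables with infinite moments," *Amer. J. Math.*, vol. 68, pp. 257–262, 1946.

[10] L. E. Dubins and L. J. Savage, "A Tchebycheff-like inequality for stochastic processes," *Proc. Nat. Acad. Sci. USA*, vol. 53, pp. 274–275, 1965.

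[11] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[12] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, pp. 273–303, 1970.
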